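\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Blind control and universal consensus thresholds]{Mixed Hegselmann-Krause Dynamics:\\ Blind Control and Universal Consensus Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
In the mixed Hegselmann-Krause model, each agent moves part of the way toward the average opinion of those social neighbors who lie within a confidence threshold $\eps$, and the social graph may change with time. We study consensus from independent, identically distributed opinions when the graphs are fixed in advance, without seeing any opinion. For group interaction, assume that stubbornness is bounded away from $1$ and that the initial law has compact convex support of diameter $D>\eps$. We prove that a bounded number of suitably chosen graphs brings a large population, with probability close to $1$, near any prescribed configuration on an almost diametral segment of the support. In particular, consensus can be both forced and prevented for every $0<\eps<D$. For pair interaction, assume constant agent-dependent rates and a nonatomic initial law with support $[0,1]$. We find the exact threshold above which the probability of consensus has a positive infimum over all population sizes, rates and sequences of matchings whose recurrent edges connect the agents. For the uniform law this infimum is $0$ when $\eps<3/4$ and $2\eps-1$ when $3/4\le\eps\le1$.
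\end{abstract}

\maketitle

\section{Introduction}
The Hegselmann-Krause (HK) model \cite{HK} and the Deffuant model \cite{DNAW} describe agents who listen only to opinions near their own. Agents average over a group in the first and meet in pairs in the second. The mixed HK model \cite{mHK}, also known as the inertial HK system \cite{CW}, gives each agent a degree of stubbornness. Li \cite{mHK2} added a time-varying social graph and observed that both mechanisms then fit into one rule. For a confidence threshold $\eps>0$ and agents $i\in[n]=\{1,\dots,n\}$, it reads
\begin{equation}\label{model}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t),
\end{equation}
where
$$\begin{array}{rcl}
x_i(t)&\in&\mathbf{R}^d\ \hbox{is the opinion of agent $i$},\\[2pt]
\alpha_i(t)&\in&[0,1]\ \hbox{is its degree of stubbornness},\\[2pt]
G(t)&=&([n],E(t))\ \hbox{is the simple undirected social graph used in the update},\\[2pt]
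N_i(t)&=&\{i\}\cup\{j: ij\in E(t)\ \hbox{and}\ \norm{x_i(t)-x_j(t)}\le\eps\}.
\end{array}$$
The norm is Euclidean, and $B(o,\rho)$ denotes a closed ball.

\begin{definition}
A \emph{schedule} is a deterministic sequence of social graphs. It is \emph{connected} if the edges that occur infinitely often form a connected graph on $[n]$. \emph{Consensus} means that all opinions converge to the same limit.
\end{definition}

A schedule is blind: it may be designed from the parameters of the model, but it cannot depend on the opinions. Throughout, the initial opinions are independent copies of a random vector $X$ with law $\nu$, and the support $K$ of $\nu$ is compact and convex with diameter $D$. We consider
\begin{itemize}
\item \emph{group interaction}, where the graphs are arbitrary and $\alpha_i(t)\in[0,\gamma]$ for a constant $\gamma<1$;\vspace{2pt}
\item \emph{pair interaction}, where each $E(t)$ is a matching and $\alpha_i(t)=1-2\mu_i$ for constant \emph{rates} $\mu_i\in(0,1/2]$. If $i$ meets $j$ and their opinions are within $\eps$, then $x_i$ becomes $x_i+\mu_i(x_j-x_i)$.
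\end{itemize}
Complete graphs and $\gamma=0$ give the synchronous HK model, and equal rates give the Deffuant rule.

A recurring aim in this subject is a criterion for consensus that does not depend on the network. For uniform opinions on $[0,1]$, Fortunato \cite{For} gave numerical evidence that the Deffuant threshold is $1/2$ whatever the topology. This value was proved on $\mathbf{Z}$ by Lanchier \cite{Lan} and H\"aggstr\"om \cite{Hag}. H\"aggstr\"om and Hirscher \cite{HH} used convex energies to show that neighbors on $\mathbf{Z}^d$ agree asymptotically when $\eps>3/4$. On every finite connected graph, Lanchier and Li \cite{LL} obtained
\begin{equation}\label{old}
P(\hbox{consensus})\ge\frac{4\eps-3}{4\eps-2}\qquad(\eps>1/2),
\end{equation}
and Li \cite{mD} extended this to time-varying graphs. A graph-independent bound for a continuous-time HK model on a fixed graph appears in \cite{LL2}. For the mixed model, the consensus criterion of \cite{mHK2} requires all opinions to be within $\eps$ of one another.

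We determine how far such criteria can go. For group interaction no positive universal bound exists below the trivial threshold $D$, because a blind schedule can control the opinions. For pair interaction the universal threshold is nontrivial, and we compute it.

Earlier work controls bounded confidence dynamics by adapting the network or the motion to known opinions \cite{MS,NGW,WML}. Here the agents themselves have to do the measuring. That opinion dynamics can carry out computations is an idea found in Chazelle \cite{Cha}, and waiting for a favorable finite sequence of random events is a device used by Chen, Su, Mei and Bullo \cite{CSMB}. Our lower bounds use the energy method of \cite{HH,LL}, with weights.

\section{Main results}
The first theorem says that the social graphs alone can override both the initial opinions and the stubbornness of the agents, in a time that does not grow with the population.

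\begin{theorem}\label{thm:group}
Consider group interaction with $0<\eps<D$. For every $\delta>0$ there are integers $T$ and $n_0$, depending only on $\nu,\eps,\gamma,\delta$, with the following property. For all $n\ge n_0$ and $y\in[0,1]^n$ there are deterministic graphs $G(0),\dots,G(T-1)$ and an event of probability at least $1-\delta$, determined by the initial opinions, on which, for every choice of the $\alpha_i(t)\in[0,\gamma]$, there exist $u,v\in K$ such that
$$\norm{u-v}\ge D-\delta\quad\hbox{and}\quad\max_{i\in[n]}\norm{x_i(T)-(1-y_i)u-y_iv}\le\delta.$$
\end{theorem}

When $K=[0,1]$, the configuration $x(T)$ is within $2\delta$, in the maximum norm, of the arbitrary target $y$ or of its mirror image $(1-y_i)_{i\in[n]}$. For symmetric $\nu$ this ambiguity cannot be removed, since \eqref{model} commutes with reflection. The degrees of stubbornness may be chosen by an opponent who knows the schedule and all the opinions.

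\begin{corollary}\label{cor:group}
Consider group interaction. If $0<\eps<D$ and $\delta>0$, then for all large $n$ there are two schedules, both equal to the complete graph after a time independent of $n$, such that with probability at least $1-\delta$
\begin{itemize}
\item[(i)] the first leads to consensus;
\item[(ii)] the second leads to two clusters, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, at distance at least $D-\delta$.
\end{itemize}
If $\eps\ge D$, every connected schedule leads to consensus.
\end{corollary}

For pair interaction, take $K=[0,1]$ and $\nu$ nonatomic. Let $p_\nu(\eps)$ be the infimum of the probability of consensus over all $n$, all rates and all connected schedules of matchings. The functions
$$h(q)=\E[X\mid X>q]\quad\hbox{and}\quad\ell(q)=\E[X\mid X\le q]$$
are continuous and strictly increasing on $(0,1)$, and their sum runs from $\E X$ to $1+\E X$. Hence there is a unique $q_\nu$ with $h(q_\nu)+\ell(q_\nu)=1$. Put
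$$\eps_\nu=h(q_\nu)=1-\ell(q_\nu)\in(1/2,1).$$

\begin{theorem}\label{thm:pair}
Consider pair interaction, and let $\nu$ be nonatomic with support $[0,1]$. Then $p_\nu(\eps)=0$ for $\eps<\eps_\nu$ and $p_\nu(\eps)>0$ for $\eps>\eps_\nu$. If $\nu$ is uniform, then
$$p_\nu(\eps)=\begin{cases}0,&0<\eps<3/4,\\ 2\eps-1,&3/4\le\eps\le1.\end{cases}$$
The upper bounds need only two distinct rates. The lower bounds hold even if the matchings depend on the opinions, provided that their recurrent edges connect the agents.
\end{theorem}

Thus the threshold $3/4$ in \eqref{old} is exact once the graph varies and the agents may differ in stubbornness, and the optimal bound jumps there from $0$ to $1/2$. We do not determine the threshold for equal rates, so Theorem \ref{thm:pair} does not decide Fortunato's conjecture on fixed graphs. Theorem \ref{thm:group} does not cover $\alpha_i(t)=1$, and so it excludes the asynchronous HK model.

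\section{The mixed model}
Both theorems rest on one construction. We first show that two simple operations suffice to select and keep an almost diametral pair of opinions. We then carry out these operations by group interaction, and afterwards by pair interaction. The only convergence theorem needed is the following.

\begin{lemma}[\cite{HT,Lor}]\label{lem:conv}
Let $Q(t)$ be stochastic matrices with positive diagonals. Assume that their positive entries are bounded away from $0$ and that $Q_{ij}(t)>0$ if and only if $Q_{ji}(t)>0$. Then every solution of $x(t+1)=Q(t)x(t)$ converges, and $x_i$ and $x_j$ have the same limit if $Q_{ij}(t)>0$ infinitely often.
\end{lemma}

For the construction, fix $\eps<D$ and $c\in(0,1/4]$.

\begin{definition}
A \emph{program} defines \emph{nodes} $z_1,\dots,z_L$ from a \emph{root} node $z_0\in K$ and finitely many \emph{inputs} in $K$. Each $z_j$ has a \emph{parent} $z_a$ with $a<j$ and is given by one of two instructions.
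\begin{itemize}
\item A \emph{test} of $z_a$ against an input or earlier node $w$ gives $z_j=z_a+\kappa(w-z_a)$, where either $\kappa=0$ and $\norm{w-z_a}\ge\eps$, or $\kappa\in[c,1/4]$ and $\norm{w-z_a}\le\eps$.\vspace{2pt}
\item A \emph{midpoint} gives $z_j=(z_a+z_b)/2$, where $b<j$.
\end{itemize}
A \emph{run} is any choice of the root, inputs and coefficients $\kappa$ obeying these rules. We require that $\norm{z_a-z_b}\le\eps/2$ for each midpoint in every run.
\end{definition}

The list of instructions does not depend on the run. Every node lies in $K$ and within $\eps/4$ of its parent. A midpoint with $a=b$ duplicates a node.

\begin{lemma}\label{lem:sweep}
Let $o,\zeta_0,w_1,\dots,w_k\in K$, where $\norm{w_{j+1}-w_j}<c\eps$ for all $j$ and the last $r$ of the $w_j$ lie in $B(o,\rho)$. Assume that $\norm{\zeta_0-w_j}<\eps$ for some $j\le k-r+1$. Let $\zeta_j=\zeta_{j-1}+\kappa_j(w_j-\zeta_{j-1})$, where either $\kappa_j=0$ and $\norm{w_j-\zeta_{j-1}}\ge\eps$, or $\kappa_j\in[c,1]$ and $\norm{w_j-\zeta_{j-1}}\le\eps$. Then
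$$\norm{\zeta_k-o}\le\rho+(1-c)^rD.$$
\end{lemma}

\begin{proof}
The assumption on $\zeta_0$ forces $\kappa_j>0$ for some $j\le k-r+1$. If $\kappa_j>0$, then $\norm{\zeta_j-w_{j+1}}<(1-c)\eps+c\eps$, so $\kappa_{j+1}>0$. Each of the last $r$ steps therefore multiplies the distance to $B(o,\rho)$ by at most $1-c$.
\end{proof}

Given $o\in K$ and $\rho>0$, choose a sequence in $K$ with steps shorter than $c\eps/2$ that passes through an $\eps/2$-net of $K$ and then ends with $r$ copies of $o$, where $(1-c)^rD\le\rho/2$. Starting at the root, perform successive tests against new inputs, one for each term. We call the last node a \emph{probe} aimed at $o$ with accuracy $\rho$. It is \emph{lucky} if every input is within $\min\{\rho/2,c\eps/4\}$ of its term. By Lemma \ref{lem:sweep}, a lucky probe lies in $B(o,\rho)$ in every run. Being lucky is a closed condition on the inputs, and it has positive probability when they are independent with law $\nu$.

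The next lemma provides convex combinations of nodes, however far apart they are.

\begin{lemma}\label{lem:mix}
Let $a,b$ be nodes, $\theta\in[0,1]$ and $\sigma>0$. Without using inputs, the program can be extended by a node that lies within $\sigma$ of $(1-\theta)a+\theta b$ in every run.
\end{lemma}

\begin{proof}
The tree of parents gives nodes $w_0=a,w_1,\dots,w_r=b$ whose consecutive differences have norm at most $\eps/4$. Repeating terms, assume $D/r\le\sigma/2$. Simultaneously replace each $w_k$, $0<k<r$, by $(w_{k-1}+w_{k+1})/2$. These midpoints are allowed. Each new consecutive difference is an average of two old ones, so the operation can be repeated.

The errors $w_k-(1-k/r)a-(k/r)b$ obey the same averaging rule and vanish at both ends. After $s$ repetitions, each has norm at most $D$ times the probability that a simple random walk from $k$ avoids $\{0,r\}$ for $s$ steps. Take $s$ large and $|k/r-\theta|\le1/r$.
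\end{proof}

We can now raise the threshold of a test and use it to choose between two points. Put $c_0=c\eps/D$.

\begin{lemma}\label{lem:select}
Let $a,b,w$ be nodes, $\tau\in[\eps,D]$ and $\sigma>0$. Without using inputs, the program can be extended by nodes $z$ and $z'$ such that, in every run,
\begin{itemize}
\item[(i)] either $z=a$ and $\norm{a-b}\ge\tau-\sigma$, or $\norm{a-b}\le\tau+\sigma$ and $\norm{z-b}\le(1-c_0)\norm{a-b}+\sigma$;
\item[(ii)] $z'=a$ if $\norm{a-b}\ge\tau+\sigma$, and $\norm{z'-w}\le\sigma$ if $\norm{a-b}\le\tau-\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:mix}, take a node $b'$ within $\sigma\eps/D$ of $a+(\eps/\tau)(b-a)$, and test $a$ against $b'$. Since $(\tau/\eps)\norm{b'-a}$ is within $\sigma$ of $\norm{b-a}$ and $c\eps/\tau\ge c_0$, the two outcomes of the test give the two alternatives.

(ii) We may assume $\sigma\le\eps/2$. Put $\theta=\sigma/(4D)$ and $\rho=\theta\sigma/4\le\sigma/8$. For nodes $p$ and $m$, start at $p$ and apply (i) repeatedly with second argument $m$ and with $c_0\rho/2$ in place of $\sigma$. After enough repetitions we obtain a node $C(p,m)$ satisfying
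\begin{align*}
C(p,m)&=p&&\hbox{if }\norm{p-m}\ge\tau+\sigma/2,\\
\norm{C(p,m)-m}&\le\rho&&\hbox{if }\norm{p-m}\le\tau-\sigma/2.
\end{align*}
Indeed, in the first case nothing moves. In the second, each repetition multiplies the distance to $B(m,\rho/2)$ by at most $1-c_0$.

Let $p_0=a$, $p_1=b$ and $p_{k+1}=C(p_{k-1},m_k)$, where $m_k$ is a node within $\rho$ of $(1-\theta)p_k+\theta w$. Then $\norm{m_k-p_k}\le3\sigma/8$. If $\norm{a-b}\ge\tau+\sigma$, induction gives $p_{k+1}=p_{k-1}$ for all $k$. On the other hand, whenever $\norm{p_k-p_{k-1}}\le\tau-\sigma$, we have $\norm{p_{k+1}-m_k}\le\rho$, and therefore
$$\norm{p_{k+1}-p_k}\le\sigma/2\le\tau-\sigma,\qquad\norm{p_{k+1}-w}\le(1-\theta)\norm{p_k-w}+\theta\sigma/2.$$
So $z'=p_k$ works for a sufficiently large even $k$.
\end{proof}

The next lemma is a form of rejection sampling. New candidate pairs replace the stored pair until the stored pair is so far apart that it cannot be altered.

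\begin{lemma}\label{lem:latch}
For every $\delta>0$ there is a program that uses each input once, with nodes $u,v$ and a compact set $\mathcal G$ of input vectors, such that $\norm{u-v}\ge D-\delta$ in every run with inputs in $\mathcal G$. Independent inputs with law $\nu$ lie in $\mathcal G$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We may assume $D-\delta>\eps$. For $1\le k\le M$, let $a_k,b_k$ be probes with accuracy $\delta/8$ aimed at the two ends of a diameter of $K$. Let $\mathcal G$ be the set where $a_k$ and $b_k$ are both lucky for some $k$. It has the required probability when $M$ is large. Put
$$\sigma=\min\{\delta/(10M),\,c_0\eps/5\},\qquad\tau_k=D-\delta/2-3k\sigma,$$
so that $\tau_M-2\sigma\ge D-\delta$.

Start with $u_0=v_0=z_0$. In round $k$, apply Lemma \ref{lem:select}(i) to $(u_{k-1},v_{k-1})$ with threshold $\tau_k$, obtaining $z$. Then apply Lemma \ref{lem:select}(ii) with threshold $\tau_k-2\sigma$ to the triples $(z,v_{k-1},a_k)$ and $(v_{k-1},z,b_k)$, obtaining $u_k$ and $v_k$.

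In the first alternative of (i), we get $(u_k,v_k)=(u_{k-1},v_{k-1})$ and
\begin{equation}\label{held}
\norm{u_k-v_k}\ge\tau_k-\sigma.
\end{equation}
In the second alternative,
$$\norm{z-v_{k-1}}\le(1-c_0)(\tau_k+\sigma)+\sigma\le\tau_k-3\sigma,$$
so $u_k,v_k$ are within $\sigma$ of $a_k,b_k$. If these two probes are lucky, then $\norm{u_k-v_k}\ge D-\delta/4-2\sigma\ge\tau_k$. Hence \eqref{held} holds after any round with two lucky probes.

Once \eqref{held} holds, the distance exceeds $\tau_{k+1}+\sigma$, and the next round takes the first alternative. Thus \eqref{held} persists, and we take $(u,v)=(u_M,v_M)$.
\end{proof}

The agents will execute instructions only approximately. A \emph{$\xi$-run} is a choice of inputs and nodes in $K$ such that each defining equation holds up to an error of norm $\xi$, and the two conditions in a test are weakened to $\norm{w-z_a}\ge\eps-\xi$ and $\norm{w-z_a}\le\eps+\xi$. A limit of $\xi$-runs as $\xi\to0$ is a run. Compactness therefore gives the following principle.
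\begin{itemize}
\item[$(*)$] If a continuous function of the nodes is positive on all runs with inputs in a given compact set, then it is positive on all $\xi$-runs with inputs in that set, once $\xi$ is small.
\end{itemize}

We turn to group interaction. Put $\lambda=(1-\gamma)/2$ and $c=\lambda^2$. Agents not mentioned in a step are isolated, so they do not move. We use three consequences of \eqref{model}.
\begin{itemize}
\item[(G1)] An agent with exactly one social neighbor moves a fraction in $[\lambda,1/2]$ of the way toward it if it is within $\eps$, and otherwise stays put.\vspace{2pt}
\item[(G2)] Suppose a clique has opinion diameter at most $\eps$ and no outside neighbor within range. One step keeps its opinions in their convex hull $H$ and multiplies their diameter by at most $\gamma$. Indeed, the new opinions lie in $\bar x+\gamma(H-\bar x)$, where $\bar x$ is the mean.\vspace{2pt}
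\item[(G3)] Suppose a clique $A$ has opinions in $B(z,\rho)$ with $2\rho\le\eps$, and each member has at most $k$ outside neighbors. After one step its opinions lie in $B(z,\rho+k\eps/|A|)$. Indeed, outside neighbors within range lie in $B(z,\rho+\eps)$ and have total weight at most $k/|A|$.
\end{itemize}
A set $A'$ \emph{follows} a disjoint set $A$ in a step if $A$ is a clique and each agent of $A'$ is joined to one agent of $A$, no agent of $A$ being used more than $\lceil n/|A|\rceil$ times. If $|A|\ge\beta n$, then by (G3) being followed increases the radius of $A$ by at most $2\eps/(\beta^2n)$. For a bounded number of steps, $A$ is thus an almost fixed source.

We first need a large set of agents with nearby opinions, to serve as the root.

\begin{lemma}\label{lem:root}
For every $\delta>0$ there are $k_0$ and $T_0$ with the following property. If $A,F$ are disjoint sets of agents with $|A|\ge|F|=k_0$, there are $T_0$ graphs on $A\cup F$ and an event of probability at least $1-\delta$, determined by the initial opinions in $F$, on which the opinions in $A$ end with diameter at most $\eps/2$, for every choice of stubbornness in $[0,\gamma]$.
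\end{lemma}

\begin{proof}
Fix $o\in K$, put $\eta=\eps/16$, and let $S\subset K$ be a finite $\eta$-net. Choose $\Lambda>1$ with $2|S|\Lambda^{-\eta}D\le\eta$. A \emph{batch} consists of $m_p=\lceil\Lambda^{D-\norm{p-o}}\rceil$ agents labeled $p$, for each $p\in S$. Let $k$ be its size. Call it lucky if each opinion is within $\eta$ of its label. This has positive probability.

Consider a lucky batch and a point $x\in B(o,R)\cap K$, where $R\ge\eps/2$. Move $x$ toward $o$ by $\min\{\eps/2,\norm{x-o}\}$, and take $p\in S$ within $\eta$ of the result. All agents labeled $p$ are within $\eps$ of $x$, and $\norm{p-o}\le R-\eps/2+\eta$. Labels $p'$ with $\norm{p'-o}>\norm{p-o}+\eta$ satisfy $m_{p'}\le2\Lambda^{-\eta}m_p$. Hence the batch agents within $\eps$ of $x$ have mean distance to $o$ at most
\begin{equation}\label{inward}
\norm{p-o}+2\eta+2|S|\Lambda^{-\eta}D\le R-\eps/4.
\end{equation}

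A \emph{round} begins with one step in which $A$ is partitioned into cliques of sizes between $4k$ and $8k$, and every agent of $A$ is joined to every agent of a new batch from $F$. Then $A$ is a single clique for $r$ steps, where $\gamma^r\le1/2$.

Suppose the opinions in $A$ lie in $B(o,R)$, with $R\ge\eps/2$, and the batch is lucky. In the first step each agent of $A$ gives the batch total weight at least $(1-\gamma)/(9k)$. By \eqref{inward}, $R$ decreases by at least $(1-\gamma)\eps/(36k)$, and the other steps do not increase it. A fixed number of consecutive lucky rounds therefore brings $R$ down to $\eps/2$, and then, by (G2), the diameter down to $\eps/2$.

Now suppose the diameter is at most $\eps/2$ before an arbitrary round. The batch has weight at most $1/5$, so the first step leaves each opinion in $A$ within $\eps/5$ of the previous convex hull. The diameter is then less than $\eps$, and (G2) restores the bound $\eps/2$. It remains to use so many rounds that the required string of lucky ones occurs with probability at least $1-\delta$.
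\end{proof}

\begin{lemma}\label{lem:simulate}
Fix a program with nodes $z_0,\dots,z_L$ that uses each input once, a number $\beta>0$, and a sufficiently small $\xi>0$. There is $T_1$ such that the following holds for all large $n$. Let $|A|\ge\beta n$, and assign the inputs to distinct agents outside $A$. There are $T_1$ graphs on these agents and $A$, and disjoint sets $A_0,\dots,A_L\subset A$ of size at least $2^{-L-1}\beta n$, with this property. If the opinions in $A$ start with diameter at most $\eps$, then for every choice of stubbornness in $[0,\gamma]$ there is a $\xi$-run, whose inputs are the starting opinions of the assigned agents, such that each $A_j$ ends in $B(z_j,\xi)$.
\end{lemma}

\begin{proof}
Apply $(*)$ to the initial segments of the program. We may thus assume that $\xi\le\eps/3$ and that the arguments of each midpoint are within $2\eps/3$ of each other in every $\xi$-run of the preceding instructions. Put $\rho=\xi/4$.

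We create the sets in order. Each creation ends with enough clique steps to reduce the diameter of $A_j$ from $\eps$ to $\rho$, and we define $z_j$ as the opinion of one member at that time. For $A_0=A$ this is the whole creation. The total number of steps will not depend on $n$, so by (G3) each $A_j$ stays in $B(z_j,2\rho)$ afterwards if $n$ is large. To create $A_j$, transfer to it half of the set $A_a$ of its parent, and proceed as follows.

For a midpoint with $a=b$, go directly to the clique steps. For a midpoint with $a\ne b$, let $A_j$ follow both $A_a$ and $A_b$. An agent within $2\rho$ of the segment $[z_a,z_b]$ has both partners within range, since $2\eps/3+4\rho\le\eps$. It moves a fraction at least $2(1-\gamma)/3$ of the way to their midpoint, which is within $2\rho$ of $(z_a+z_b)/2$, so it stays within $2\rho$ of the segment. After a bounded number of steps, $A_j$ lies in $B((z_a+z_b)/2,3\rho)$.

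For a test against $w$, let $f$ be the corresponding input agent, or an agent removed from the set representing $w$. Remove an agent $g$ from $A_j$. Use the single edge $fg$ for one step, and then the star joining $g$ to $A_j$ for one step. Do not use $f$ or $g$ again.

If $f$ and $g$ are out of range, then $\norm{w-z_a}\ge\eps-\xi$, and $A_j$ remains in $B(z_a,2\rho)$. Otherwise $\norm{w-z_a}\le\eps+\xi$. In this case $g$ moves by at most $\eps/2$, so it remains within range of all of $A_j$. By (G1), the new opinion of each $i\in A_j$ is a convex combination of the former opinions of $i,g,f$, with weight in $[\lambda^2,1/4]$ on $f$. It lies within $2\rho$ of the segment
$$\{z_a+\kappa(w-z_a):c\le\kappa\le1/4\}.$$

In every case $A_j$ lies in a convex set of diameter at most $\eps$, all of whose points satisfy the instruction up to $\xi$. The clique steps keep it there. Each instruction halves one set and discards at most two agents, which gives the bound on the sizes.
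\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:group}]
Round the $y_i$ to a finite set $Y\subset[0,1]$, independent of $n$, with error at most $\delta/(2D)$. Let $I_s$ be the set of agents whose target is rounded to $s$, and let $I_{s^*}$ be a largest one.

Take the program of Lemma \ref{lem:latch} with $\delta/3$ in place of $\delta$. Add probes with accuracy $\eps/4$ aimed at the points of an $\eps/4$-net of $K$. Use so many that, with probability at least $1-\delta/3$, each net point has a lucky probe. Call the inputs \emph{good} if this occurs and the original inputs lie in $\mathcal G$. Good inputs form a compact set.

By Lemma \ref{lem:mix}, add for each $s\in Y$ a node $o_s$ within $\delta/8$ of $(1-s)u+sv$. Add also a sequence $W_s$ of distinct nodes that passes through all the new probes, ends at $o_s$, and has steps shorter than $c\eps/2$. By $(*)$, choose $\xi\le\min\{c\eps/8,\delta/16\}$ so small that Lemma \ref{lem:simulate} applies and that, in every $\xi$-run with good inputs,
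\begin{itemize}
\item $\norm{u-v}>D-\delta$ and $\norm{o_s-(1-s)u-sv}<\delta/4$;
\item the steps of $W_s$ are shorter than $c\eps/2$;
\item every point of $K$ is within $2\eps/3$ of a node of $W_s$.
\end{itemize}

Divide $I_{s^*}$ into the set $F$ of Lemma \ref{lem:root} for error probability $\delta/3$, the input agents, and the remaining set $A$. For large $n$ we have $|A|\ge n/(2|Y|)$. Apply Lemmas \ref{lem:root} and \ref{lem:simulate} in turn. On an event of probability at least $1-\delta$ that does not depend on the stubbornness, the sets $A_j$ now represent a $\xi$-run with good inputs. A bounded number of further steps remains. By (G3), for large $n$ each $A_j$ stays in $B(z_j,2\xi)$ as long as it is only followed or isolated.

Choose $r$ with $(1-c)^rD\le\delta/8$. For each $s\ne s^*$ in turn, let $I_s$ follow the sets representing $W_s$, one step each, and then follow the last of them for $r$ more steps. Successive partners of an agent have opinions less than $c\eps/2+4\xi\le c\eps$ apart. One of the partners along $W_s$ is within $2\eps/3+2\xi<\eps$ of its starting opinion. By (G1) and Lemma \ref{lem:sweep}, the agent ends within $2\xi+\delta/8\le\delta/4$ of $o_s$.

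Finally do the same with $W_{s^*}$. The initial followers are all agents of $I_{s^*}$ outside the sets representing $W_{s^*}$. Each of those sets, except the last, joins the followers immediately after it has been followed. Its members are then within $c\eps$ of their next partners, so Lemma \ref{lem:sweep} applies to them too.

Every agent of every $I_s$ is now within $\delta/2$ of $(1-s)u+sv$, and rounding adds at most $\delta/2$. The number of steps is bounded independently of $n$ and $y$, and we pad with empty graphs to obtain a common $T$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:group}]
Apply Theorem \ref{thm:group} with an error $\delta'$ such that $3\delta'<\min\{\delta,\eps,D-\eps\}$, and use the complete graph from time $T$ on. For (i), take $y=0$ and apply (G2). For (ii), give $\lfloor n/2\rfloor$ agents the target $0$ and the rest the target $1$. The two groups lie in balls of radius $\delta'$ separated by at least $D-3\delta'>\eps$, so (G2) applies to each group at all later times. If $\eps\ge D$, every social edge is within range, and Lemma \ref{lem:conv} gives consensus.
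\end{proof}

We now consider pair interaction, with $K=[0,1]$ and $\nu$ nonatomic. The obstruction to full control is a family of monotone energies.

\begin{lemma}\label{lem:energy}
For every convex $\phi:\mathbf R\to\mathbf R$, the sum $\sum_i\phi(x_i(t))/\mu_i$ is nonincreasing. Suppose moreover that $\eps>1/2$, that the recurrent edges connect the agents, and that $\phi\ge1$ outside $(1-\eps,\eps)$. Then consensus holds whenever
$$\sum_i\omega_i\phi(x_i(0))<1,\quad\hbox{where }\omega_i=\frac{1/\mu_i}{\sum_j1/\mu_j}.$$
\end{lemma}

\begin{proof}
When $i$ and $j$ interact, convexity bounds the change in $\phi(x_i)/\mu_i$ by $\phi(x_j)-\phi(x_i)$, and the change in $\phi(x_j)/\mu_j$ by its negative. This proves monotonicity.

The opinions converge by Lemma \ref{lem:conv}. The displayed inequality forces some limit into $(1-\eps,\eps)$, where it is at distance less than $\eps$ from every point of $[0,1]$. The agent with this limit interacts infinitely often with each of its recurrent neighbors, so they have the same limit. Connectedness completes the proof.
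\end{proof}

\begin{lemma}\label{lem:star}
For every $\eps>0$ we have $p_\nu(\eps)\le P(1-\eps\le X\le\eps)$, and two rates suffice.
\end{lemma}

\begin{proof}
Cycle through the edges of a star with center $1$. Let $\mu_1=n^{-2}$ and let the other rates be $1/2$. Lemma \ref{lem:energy} with $\phi(x)=|x-x_1(0)|$ gives $|x_1(t)-x_1(0)|\le2/n$. Given a value $x_1(0)$ with $\max\{x_1(0),1-x_1(0)\}>\eps$, the probability that some leaf starts more than $\eps+2/n$ away from it tends to $1$. Such a leaf never interacts. Dominated convergence gives the claim.
\end{proof}

For $1/2<\eps<\eps_\nu$ we use $N$ \emph{slow} agents with rate $\mu'$ and initial opinions $X_1,\dots,X_N$, and many \emph{fast} agents with rate $\mu\le1/4$. The fast agents will read the slow opinions and then form a network in which the high ones and the low ones are averaged separately.

Take $c=\mu$. We evaluate programs with root $X_1$ and inputs among the $X_i$, which may now be used repeatedly. Each test takes $\kappa=\mu$ at distance at most $\eps$ and $\kappa=0$ otherwise. Call a random variable \emph{elementary} if it always equals one of finitely many fixed linear combinations of initial opinions. Nodes are elementary, and so are opinions after a fixed finite sequence of meetings. Since the initial opinions are independent and nonatomic,
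\begin{equation}\label{noties}
P(|Z-Z'|=\eps)=0\quad\hbox{for all elementary }Z,Z'.
\end{equation}

\begin{lemma}\label{lem:write}
Assume $1/2<\eps<1$, and temporarily set $\mu'=0$. For every node $z$ and every $\xi>0$, there is a finite deterministic sequence of meetings, involving the slow agents and finitely many new fast agents, after which a designated fast agent is within $\xi$ of $z$ with probability at least $1-\xi$.
\end{lemma}

\begin{proof}
We first prove this with $X_i$ in place of $z$. Let a fast agent meet new fast agents one at a time. After each such meeting, let it meet slow agent $i$ exactly $k$ times, where $(1-\mu)^k\le1/2$. Once it interacts with $i$, it remains within range of $i$, since $\eps/2+\mu\eps\le\eps$.

Divide the new agents into blocks, each supplying the inputs of a probe aimed at $1/2$ with accuracy $\eps-1/2$. If the agent does not interact with $i$ during a lucky block, Lemma \ref{lem:sweep} brings it into $[1-\eps,\eps]$, and it interacts with $i$ immediately afterwards. Taking many blocks, followed by many meetings with $i$, proves the claim for $X_i$.

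Now argue by induction on the nodes. Approximate the two arguments of an instruction using disjoint sets of fast agents, which leaves the slow opinions unchanged. For a test, let the two designated agents meet once. By \eqref{noties}, the update is almost surely continuous at the exact arguments. For a midpoint, let them meet many times. Their sum is preserved, and their difference is multiplied by $1-2\mu$ each time.
\end{proof}

To describe the network, fix numbers
\begin{equation}\label{params}
0<\ell<1-\eps\le q\le\eps<h<1,\qquad r=\tfrac1{10}\min\{\ell,\,1-\eps-\ell,\,h-\eps,\,1-h\},
\end{equation}
and take $\mu=r$. The network has two fast agents $H,L$ and, for each slow agent $i$, a path of fast agents
$$H - a_i - b_i - j_i - c_i - d_i - L$$
together with the edge $ij_i$. Given a division of the slow agents into \emph{high} and \emph{low}, the \emph{nominal opinions} are
$$\begin{array}{c|ccccccc}
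&H&a_i&b_i&j_i&c_i&d_i&L\\ \hline
i\hbox{ high}&h&h&h&h&0&1&\ell\\
i\hbox{ low}&h&0&1&\ell&\ell&\ell&\ell
\end{array}$$
The agents with nominal opinion $0$ or $1$ are \emph{blockers}. The graph is the same for every division, and the blockers decide whether $i$ communicates with $H$ or with $L$.

\begin{lemma}\label{lem:sort}
Assume $\eps>1/2$ and \eqref{params}. Suppose there are $m$ fast agents outside the network and $0<\mu'\le r^2/(m+1)$. There is a connected schedule of matchings under which consensus fails from every configuration admitting a division into two nonempty classes such that
\begin{itemize}
\item[(a)] the high opinions are at least $q-r$, and their mean is within $r$ of $h$;
\item[(b)] the low opinions are at most $q+r$, and their mean is within $r$ of $\ell$;
\item[(c)] every fast agent of the network is within $r$ of its nominal opinion.
\end{itemize}
\end{lemma}

\begin{proof}
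A \emph{cycle} consists of $R$ passes through the edges between fast network agents, one edge at a time, followed by the matching $\{ij_i:i\le N\}$. Run $M$ cycles, where $(1-\mu')^M\le r$.

First study the linear process in which edges at blockers have no effect and all other edges act regardless of distance. Let $k$ be the number of high agents and $\bar x$ their mean opinion. The fast agents with nominal opinion $h$ form a tree $U$ with $3k+1$ vertices. In the limit $R\to\infty$, the passes replace all opinions in $U$ by their mean $s$, by Lemma \ref{lem:conv} and conservation of their sum. A cycle then acts by
$$s\mapsto s+\frac{k\mu}{3k+1}(\bar x-s),\qquad\bar x\mapsto\bar x+\mu'(s-\bar x),$$
and multiplies $x_i-\bar x$ by $1-\mu'$ for each high $i$. Thus $s$ and $\bar x$ stay within $r$ of $h$, all of $U$ stays within $r+\mu=2r$ of $h$, and the high agents end within $2r$ of $h$. The low side behaves in the same way.

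There are finitely many divisions and the maps are linear. So one finite $R$ gives these last two bounds with $3r$ in place of $2r$, for all the configurations under consideration. The high opinions stay in $[q-r,1]$, hence at distance at most
$$\max\{h-q+4r,\,1-h+3r\}<\eps$$
from every opinion in $U$. Opinions in $U$ differ by at most $6r<\eps$, and the same estimates hold on the low side. Every edge at a blocker has length at least $\eps+6r$. Therefore the linear process coincides with \eqref{model}.

After the $M$ cycles, run forever through the edges of the network and the edges joining the other $m$ fast agents to slow agent $1$. This schedule is connected. Suppose that agent $1$ is high, the other case being symmetric. Until a blocker interacts, the set formed by $U$, the high agents and these $m$ agents evolves on its own. Apply Lemma \ref{lem:energy} to this set, with $\phi$ the distance to $[h-3r,h+3r]$. It gives $\phi(x_1)\le m\mu'/\mu\le r$.

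The other high agents and the agents of $U$ interact only with one another and with agent $1$, so they too stay within $4r$ of $h$. The low side stays within $3r$ of $\ell$. Every edge at a blocker then has length at least $\eps+5r$. By induction on time no blocker ever interacts, and consensus fails.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:pair}]
(i) \emph{Lower bounds.} For $\eps\ge\eps_\nu$ we have $1-\eps<q_\nu<\eps$. The convex function
$$\phi(x)=\max\left\{\frac{x-q_\nu}{\eps-q_\nu},\ \frac{q_\nu-x}{q_\nu-1+\eps}\right\}$$
is nonnegative, and is at least $1$ outside $(1-\eps,\eps)$. If $\eps>\eps_\nu$, conditioning on $\{X>q_\nu\}$ and on its complement gives $\E\phi(X)<1$. Lemma \ref{lem:energy} and Markov's inequality yield $p_\nu(\eps)\ge1-\E\phi(X)>0$.

For the uniform law, $q_\nu=1/2$ and $\eps_\nu=3/4$. By Lemma \ref{lem:energy}, consensus holds whenever
$$S:=\sum_i\omega_i\,|2x_i(0)-1|<2\eps-1.$$
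The variable $S$ is a convex combination of independent uniform variables on $[0,1]$. Its density is log-concave and symmetric about $1/2$, so its distribution function is concave on $[1/2,1]$. That function equals $1/2$ at $1/2$ and $1$ at $1$. Hence $P(S<s)\ge s$ for $1/2\le s\le1$, a special case of Proschan's peakedness inequality \cite{Pro}. This gives $p_\nu(\eps)\ge2\eps-1$ for $3/4\le\eps\le1$. Lemma \ref{lem:energy} holds pathwise, so both lower bounds allow the matchings to depend on the opinions.

\medskip
\noindent(ii) \emph{Upper bounds.} Lemma \ref{lem:star} gives $p_\nu(\eps)=0$ for $\eps\le1/2$, and gives the matching bound $2\eps-1$ for the uniform law. It remains to treat $1/2<\eps<\eps_\nu$.

Let $q$ be the point of $[1-\eps,\eps]$ nearest to $q_\nu$, and put $h=h(q)$ and $\ell=\ell(q)$. Then \eqref{params} holds. This is clear if $q=q_\nu$. If $q=1-\eps>q_\nu$, then $h>\eps_\nu>\eps$ and $\ell<q$, and the remaining case is symmetric. Take $c=\mu=r$. We show that the hypotheses of Lemma \ref{lem:sort} can be established with probability arbitrarily close to $1$. Below, $\delta$ is chosen small first and $N$ large afterwards.

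Apply Lemma \ref{lem:latch} with distinct slow opinions as inputs. On an event $\mathcal E$ of probability at least $1-\delta$ we have $|u-v|\ge1-\delta$. Write $\hat Z=Z$ if $u>v$ and $\hat Z=1-Z$ otherwise. On $\mathcal E$ we then have $\hat u\ge1-\delta$ and $\hat v\le\delta$.

Call an elementary variable $Z$ \emph{computable} if, for every $\xi>0$, some extension of the program has a node $z$ with $P(\mathcal E\cap\{|z-Z|>\xi\})\le\xi$. By Lemma \ref{lem:mix}, convex combinations of computable variables are computable. So is each $X_i$: for $\delta<\eps-1/2$, a node close to $(u+v)/2$ is within range of $X_i$ on $\mathcal E$, and repeated tests against $X_i$ converge to $X_i$.

For computable $Z$ with values in $[0,1]$ and $s\in(0,1)$, form the convex combination
$$Z^*=(1-\eps)Z+(1-\eps)(1-s)u+\big(1-(1-\eps)(2-s)\big)v.$$
Let $\chi_s(Z)=u$ if $|u-Z^*|>\eps$, and $\chi_s(Z)=v$ otherwise. This variable is computable by Lemma \ref{lem:select}(ii) and \eqref{noties}. On $\mathcal E$, the distance $|u-Z^*|$ is within $2\delta$ of $\eps+(1-\eps)(s-\hat Z)$. With $\delta_1=2\delta/(1-\eps)$, it follows that
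\begin{equation}\label{compare}
\chi_s(Z)=u\ \hbox{ if }\hat Z<s-\delta_1,\qquad\chi_s(Z)=v\ \hbox{ if }\hat Z>s+\delta_1.
\end{equation}
In particular, $\chi_{1/2}$ interchanges $u$ and $v$.

If $\nu$ is not symmetric about $1/2$, we next put $u$ and $v$ in order. Choose $s$ such that $f=P(X<s)$ differs from $f'=P(1-X<s)$, and let $Z=N^{-1}\sum_i\chi_s(X_i)$. By \eqref{compare} and the law of large numbers, with probability close to $1$ the value $\hat Z$ is close to $f$ if $u>v$ and close to $f'$ otherwise. Then $\chi_{(f+f')/2}(Z)$ equals $\max\{u,v\}$ if $f<f'$, and equals $\min\{u,v\}$ if $f>f'$. Applying $\chi_{1/2}$ gives the other one. Replacing $(u,v)$ by this computable pair and shrinking $\mathcal E$ slightly, we may assume $u>v$ on $\mathcal E$. If $\nu$ is symmetric, this step is unnecessary, since $1-X$ also has law $\nu$.

Call $i$ high if $\chi_q(X_i)=v$, and low otherwise. By \eqref{compare}, the law of large numbers and the absence of atoms, with probability close to $1$ both classes are nonempty and the values $\hat X_i$ satisfy (a) and (b) of Lemma \ref{lem:sort} with $r/2$ in place of $r$.

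Each nominal opinion is a fixed convex combination of $0$, $1$ and the indicators that some given $i$ is low or high. Substitute $v$, $u$, $\chi_q(X_i)$ and $\chi_{1/2}(\chi_q(X_i))$ for these four quantities, respectively. This gives a computable variable $Z$ with $\hat Z$ within $\delta$ of the nominal opinion. Apply Lemma \ref{lem:write} once for each of the $5N+2$ network positions, using disjoint sets of fast agents. We obtain a finite sequence of meetings after which, for $\mu'=0$, conditions (a)--(c) hold for the configuration $\hat x$ with $r/2$ in place of $r$, with probability close to $1$.

The set of agents and this finite sequence are now fixed. By \eqref{noties}, almost surely none of its meetings occurs at distance exactly $\eps$ when $\mu'=0$. Its outcome is therefore almost surely continuous in $\mu'$ at $0$. For small $\mu'>0$, conditions (a)--(c) thus hold for $\hat x$ with probability close to $1$, and $\mu'\le r^2/(m+1)$. Append the schedule of Lemma \ref{lem:sort}. Since \eqref{model} commutes with reflection, consensus fails on this event. Hence $p_\nu(\eps)=0$.
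\end{proof}

\begin{thebibliography}{99}
\bibitem{Cha} B. Chazelle, Diffusive influence systems, \emph{SIAM J. Comput.} 44 (2015), 1403--1442.
\bibitem{CW} B. Chazelle and C. Wang, Inertial Hegselmann-Krause systems, arXiv:1502.03332.
\bibitem{CSMB} G. Chen, W. Su, W. Mei and F. Bullo, Convergence properties of the heterogeneous Deffuant-Weisbuch model, arXiv:1901.02092.
\bibitem{DNAW} G. Deffuant, D. Neau, F. Amblard and G. Weisbuch, Mixing beliefs among interacting agents, \emph{Adv. Complex Syst.} 3 (2000), 87--98.
\bibitem{For} S. Fortunato, Universality of the threshold for complete consensus for the opinion dynamics of Deffuant et al., arXiv:cond-mat/0406054.
\bibitem{Hag} O. H\"aggstr\"om, A pairwise averaging procedure with application to consensus formation in the Deffuant model, \emph{Acta Appl. Math.} 119 (2012), 185--201.
\bibitem{HH} O. H\"aggstr\"om and T. Hirscher, Further results on consensus formation in the Deffuant model, \emph{Electron. J. Probab.} 19 (2014), arXiv:1311.3223.
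\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002), no. 3.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, \emph{IEEE Trans. Automat. Control} 58 (2013), 214--218.
\bibitem{Lan} N. Lanchier, The critical value of the Deffuant model equals one half, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 9 (2012), 383--402.
\bibitem{LL} N. Lanchier and H.-L. Li, Probability of consensus in the multivariate Deffuant model on finite connected graphs, \emph{Electron. Commun. Probab.} 25 (2020), arXiv:2005.13141.
\bibitem{LL2} N. Lanchier and H.-L. Li, Consensus in the Hegselmann-Krause model, \emph{J. Stat. Phys.} 187 (2022).
\bibitem{mHK} H.-L. Li, Mixed Hegselmann-Krause dynamics, arXiv:2010.03050.
\bibitem{mHK2} H.-L. Li, Mixed Hegselmann-Krause dynamics II, arXiv:2112.13348.
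\bibitem{mD} H.-L. Li, Mixed Deffuant dynamics, arXiv:2112.02956.
\bibitem{Lor} J. Lorenz, A stabilization theorem for dynamics of continuous opinions, \emph{Physica A} 355 (2005), 217--223.
\bibitem{MS} J. K. Miller and B. Su, Optimal graphon control of collective dynamics, arXiv:2610.31975.
\bibitem{NGW} A. Nugent, S. N. Gomes and M.-T. Wolfram, Steering opinion dynamics through control of social networks, arXiv:2404.09849.
\bibitem{Pro} F. Proschan, Peakedness of distributions of convex combinations, \emph{Ann. Math. Statist.} 36 (1965), 1703--1706.
\bibitem{WML} D. Weber, S. Motsch and G. Li, Bounded confidence dynamics and graph control: enforcing consensus, arXiv:2006.10835.
\end{thebibliography}

\end{document}
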